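# Memorization in Two-Layer Diffusion Denoisers Requires a Spiky Representation Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. proposed that a diffusion model memorizes by storing raw samples in its weights, which makes its representations spiky, and that it generalizes when its representations are balanced. Their theory exhibits particular local minimizers of a two-layer denoiser with these properties. We prove that the correspondence is forced. Our results hold for high-dimensional Gaussian mixtures and for *every* two-layer network of polynomial size, however it was trained. They cover a range of noise levels containing the collapse level, at which the empirical reverse process selects a training sample. (*i*) Almost every memorized sample produces a spike. At the collapse level, its deviation from the mode mean appears as a column of the encoder, with cosine arbitrarily close to one. (*ii*) Balanced representations certify generalization of the slightly smoothed network, even when the width far exceeds the sample size. (*iii*) A network with $p$ neurons memorizes at most $p+o(n)$ of $n$ samples. Consequently the globally optimal training loss is $(1-p/n)_++o(1)$, and duplicates are memorized first. A restriction on the noise is necessary: at polynomially small noise, a balanced network of polynomial size can fit every training sample.

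## 1 Introduction

The exact minimizer of the diffusion training objective reproduces the training set. Trained networks sometimes do the same [CHN+23] and often do not. It would be valuable to tell the two cases apart by looking inside the network.

Zhang et al. [ZLL+25] proposed a way to do so. For a two-layer ReLU denoising autoencoder (DAE), they described two kinds of local minimizers. In the first, the weight columns are training samples and the hidden code is spiky. In the second, the columns carry cluster statistics and the code is balanced. They observed the same signatures in large models and built a memorization detector on them.

The existence of these minimizers leaves the main claim open. A detector needs memorization to *imply* a spike, and a certificate of generalization needs balance to *imply* a small test loss. Neither implication is obvious. Random-feature and kernel denoisers overfit without adapting any neuron to the data [GVM25, LCP+26], and a wide network could spread each sample over many neurons. Moreover, the memorizing solution of [ZLL+25] assumes pairwise obtuse samples, which forces $n\le d+1$.

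We prove both implications. They depend on the noise level. Normalize each mode to have total variance one. The reverse process of the empirical distribution commits to a training sample near the *collapse level* $\sigma_c=(2\log n)^{-1/2}$ [BBBM24], and experiments locate the cause of copying in an intermediate band of noise [DGW+26]. Far below $\sigma_c$, distributed storage is possible. Near $\sigma_c$, we show that it is not.

**Summary of contributions.**

- **Memorization forces raw storage.** At the collapse level, any two-layer network of polynomial size that memorizes its samples holds almost all of them in its encoder columns (Theorem 3.3). No optimality or stationarity is assumed.
- **Balance certifies generalization.** A condition on the pre-activations of the training samples gives a test-loss bound whose rate is the same at every polynomial width and weight norm (Theorem 3.1, Corollary 3.4).
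- **An exact capacity law.** One neuron stores one sample, with leading constant one. This determines the global optimum of the weight-decayed objective at every ratio $p/n$ (Theorem 3.5, Corollary 3.6).

## 2 Problem Setup

Fix constants $\kappa,\eta\in(0,1)$ and $A\ge2$. The dimension, data distribution, width and noise level may all depend on $n$. "With high probability" means with probability tending to one as $n\to\infty$. We write $\epsilon\sim\mathcal N(0,I_d)$, $Z\sim\mathcal N(0,1)$, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. For matrices, $\|\cdot\|$ is the operator norm.

### 2.1 The Denoising Objective

The loss of a denoiser $f$ on a point $x$, and its training loss, are
$$\ell_\sigma(f;x)=\mathbb E\|f(x+\sigma\epsilon)-x\|^2,\qquad \mathcal L_\sigma(f)=\frac1n\sum_{i=1}^n\ell_\sigma(f;x_i).$$
The minimizer of $\mathcal L_\sigma$ over all functions is the empirical denoiser $f_{\rm emp}$. Sampling with it returns training points.

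### 2.2 Data, Networks and Representations

**Assumption 2.1 (Data).** The samples $x_1,\dots,x_n$ are i.i.d. from $p_{\rm gt}=\sum_{k=1}^K\rho_k\,\mathcal N(\mu_k,\Sigma_k)$, where
$$\rho_k\ge2n^{\kappa-1},\qquad \operatorname{Tr}\Sigma_k=1,\qquad\|\Sigma_k\|\le n^{-3\kappa}.$$

The last condition says that $n$ is at most polynomial in the effective dimension. For $\Sigma_k=I/d$, every polynomial sample size is allowed. The means are arbitrary, need not be separated, and may number up to $n^{1-\kappa}/2$.

Let $I_k$ index the $n_k$ samples drawn from mode $k$. For $i\in I_k$ we call $\xi_i=x_i-\mu_k$ the *detail* of $x_i$.

**Networks.** We consider $f(y)=W_2\,\phi(W_1^\top y+b_1)+Sy+b_2$, with $W_1,W_2\in\mathbb R^{d\times p}$, a linear skip connection $S$, and any 1-Lipschitz activation $\phi$. This includes the model of [ZLL+25]. Rescaling each neuron gives
$$f(y)=\sum_{j=1}^pv_j\,\phi_j(\langle w_j,y\rangle)+Sy+b_2,$$
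where $w_j$ is the $j$th column of $W_1$ normalized to unit length and each $\phi_j$ is 1-Lipschitz. The networks of *polynomial size* are
$$\mathcal F_A=\Big\{f:\ p\le n^A,\ \ \|S\|+\sum_j\|v_j\|\le n^A\Big\}.$$
The biases are unrestricted.

On fresh data, no denoiser has expected loss below $1-n^{-3\kappa}/\sigma^2$, even if it is told the mode. For $\sigma\ge n^{-\kappa}$ this baseline is $1-o(1)$, which motivates the following definition.

**Definition 2.2 (Memorization).** For $\delta\in(0,1)$, a sample $x_i$ is *$\delta$-memorized* by $f$ at level $\sigma$ if $\ell_\sigma(f;x_i)\le1-\delta$.

**Definition 2.3 (Spikiness).** The *spikiness* of a point $x$ from mode $k$ is its largest centered and normalized pre-activation,
$$\theta_f(x)=\max_j|\langle w_j,x-\mu_k\rangle|.$$

We use pre-activations because the identity $[t]_+=t+[-t]_+$ can remove a spike after the ReLU without changing $f$.

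**Smoothing.** Put $f_\eta(y)=\mathbb Ef(y+\eta\sigma\epsilon)$ and $\sigma_\eta=\sigma\sqrt{1-\eta^2}$. The network $f_\eta$ has the same weights as $f$, and each activation is smoothed over a fraction $\eta$ of the noise scale. By Jensen's inequality,
$$\ell_{\sigma_\eta}(f_\eta;x)\le\ell_\sigma(f;x).\tag{1}$$

## 3 Main Theorems

> **Three regimes, for every network of polynomial size**
>
> - **Memorization (§3.1).** Memorized samples are spiky. At the collapse level they are stored as encoder columns.
> - **Generalization (§3.2).** Balanced representations transfer the training loss to fresh data.
> - **Hybrid (§3.3).** Total memorization is at most the width. Global minimizers spend this budget on duplicates first.

We begin with a general theorem. On average over balanced training samples, a network ignores the detail, just as it does on fresh samples. To measure this, let
$$\Delta_k(\xi)=\mathbb E\big\|f_\eta(\mu_k+\xi+\sigma_\eta\epsilon)-f_\eta(\mu_k+\sigma_\eta\epsilon)\big\|^2 .$$

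**Theorem 3.1 (Balanced samples are treated as fresh samples).** Under Assumption 2.1 there are $c,C>0$, depending only on $\kappa,\eta,A$, such that the following holds with high probability, simultaneously for all $\sigma\in[n^{-c},1]$, all $f\in\mathcal F_A$ and all modes $k$. Define
$$\theta_*=(2+\sigma_c/\sigma)^{-C},\qquad \mathcal B_k=\{i\in I_k:\theta_f(x_i)\le\theta_*\}.$$
If $\mathcal B_k$ is nonempty, then
$$\frac1{n_k}\sum_{i\in\mathcal B_k}\Delta_k(\xi_i)+\mathbb E_{\xi\sim\mathcal N(0,\Sigma_k)}\Delta_k(\xi)\ \le\ n^{-\kappa/2}\Big(1+\min_{i\in\mathcal B_k}\ell_\sigma(f;x_i)\Big).$$

**Remarks.** The proof is in Appendix A.2. We call the samples in $\mathcal B_k$ *balanced* and the others *spiky*. We choose $c$ small enough that $\theta_*\ge n^{-\kappa/40}$ throughout the range. When $\sigma$ is of order $\sigma_c$ or larger, $\theta_*$ is a positive constant.

### 3.1 Case 1: Memorization Forces Spikes and Raw Storage

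**Corollary 3.2 (Memorized samples are spiky).** Fix $\delta\in(0,1)$. In the setting of Theorem 3.1, only $O(n_kn^{-\kappa/2})$ samples of mode $k$ are both $\delta$-memorized and balanced.

A constant correlation with some neuron is weaker than storage. Many partially aligned neurons with large cancelling weights might still do the work of one aligned neuron. Our main theorem excludes this at the collapse level $\sigma_{c,k}=(2\log n_k)^{-1/2}$ of the mode.

**Theorem 3.3 (Memorized samples are encoder columns).** Fix $\delta,\theta\in(0,1)$. Under Assumption 2.1 there is $c=c(\kappa,A,\delta,\theta)>0$ such that the following holds with high probability. For every mode $k$, every $\sigma$ with $|\sigma/\sigma_{c,k}-1|\le c$, and every $f\in\mathcal F_A$,
$$\#\big\{i\in I_k:\ \ell_\sigma(f;x_i)\le1-\delta\ \text{ and }\ \theta_f(x_i)\le\theta\big\}\ \le\ n_k^{1-c}.$$
Thus every other $\delta$-memorized sample of mode $k$ has a neuron $j$ with
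$$\min_\pm\|x_i-(\mu_k\pm w_j)\|^2\le2(1-\theta)+n^{-\kappa}.$$

**Remarks.** The proofs are in Appendices A.3 and A.4.

- **Weak memorization already forces accurate storage.** The constant $\delta$ may be close to zero while $\theta$ is close to one.
- **The conclusion concerns the weights themselves.** It applies to every polynomial-size parameterization of the function $f$.
- **Some exceptions are unavoidable.** A constant network memorizes one sample with no neurons at all.

### 3.2 Case 2: Balance Forces Generalization

**Corollary 3.4 (A certificate of generalization).** In the setting of Theorem 3.1, suppose $|\mathcal B_k|\ge n_k/2$. Let $L_k$ be the average of $\ell_\sigma(f;x_i)$ over $\mathcal B_k$. Then
$$\mathbb E_{x\sim\mathcal N(\mu_k,\Sigma_k)}\,\ell_{\sigma_\eta}(f_\eta;x)\le L_k+O(n^{-\kappa/4})(1+L_k).$$
In particular, if every training sample is balanced, then
$$\mathbb E_{x\sim p_{\rm gt}}\,\ell_{\sigma_\eta}(f_\eta;x)\le\mathcal L_\sigma(f)+O(n^{-\kappa/4})\big(1+\mathcal L_\sigma(f)\big).$$

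**Remarks.** The proof is in Appendix A.3.

- **Underparameterization is not needed.** The width and weight norms may be $n^{100}$, where bounds based on parameter counts or norms are vacuous. The smoothing parameter $\eta$ may be any positive constant below one.
- **Underparameterization implies balance.** Each neuron exceeds $\theta_*$ on at most $2/\theta_*^2$ samples, by (5) below. So the hypothesis $|\mathcal B_k|\ge n_k/2$ holds automatically when $p\le\theta_*^2n_k/4$.

### 3.3 Case 3: One Neuron per Sample and the Hybrid Regime

A neuron can spike on several samples, so counting spikes does not give the exact capacity. The next theorem shows that such sharing gains nothing to leading order.

**Theorem 3.5 (Capacity law).** Under Assumption 2.1 there is $c>0$ such that, with high probability, for all $\sigma\in[n^{-c},1]$ and all $f\in\mathcal F_A$ of width $p$,
$$\sum_{i=1}^n\big(1-\ell_\sigma(f;x_i)\big)_+\le p+n^{1-c}.$$

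The bound is attained. Call the mixture *separated* if $\rho_k\ge1/A$, $\|\mu_k\|\le A$ and $\|\mu_k-\mu_l\|\ge1/A$ for $k\ne l$. Let sample $i$ be repeated $m_i$ times, where $A\ge m_1\ge\dots\ge m_n\ge1$ are integers, and set $m_i=0$ for $i>n$. For ReLU networks with biases and $S=0$, consider the objective
$$\mathcal J=\frac{\sum_im_i\,\ell_\sigma(f;x_i)}{\sum_im_i}+\lambda\big(\|W_1\|_F^2+\|W_2\|_F^2\big).$$

**Corollary 3.6 (Global minimizers at every width).** Suppose the mixture satisfies Assumption 2.1 and is separated. Fix $\delta\in(0,1)$, take $c$ from Theorem 3.5, and let
$$2K\le p\le n^A,\qquad n^{-A}\le\lambda=o(1/n),\qquad n^{-c}\le\sigma\le(1-\delta)\sigma_c .$$
With high probability,
$$\inf\mathcal J=\frac{\sum_{i>p}m_i}{\sum_im_i}+o(1).$$
Without duplicates this is $(1-p/n)_++o(1)$. Moreover, every network with $\mathcal J\le\inf\mathcal J+o(1)$ belongs to $\mathcal F_A$ and satisfies
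$$\sum_{i\le n:\ m_i>m_{p+1}}\ell_\sigma(f;x_i)=o(n),\qquad\sum_{i\le n:\ m_i<m_p}\big(1-\ell_\sigma(f;x_i)\big)_+=o(n).$$

**Remarks.** The proofs are in Appendices A.5 and A.6.

- **Duplicates come first.** Up to $o(n)$ exceptions, samples with multiplicity above the cutoff are fully memorized, and samples below it are not memorized at all.
- **Global minimizers store the data.** Let $p\ge n$ and $\sigma=(1-\delta)\sigma_c$. For any $\theta<1$ and sufficiently small $\delta$, Theorem 3.3 shows that every near-minimizer has $\theta_f(x_i)>\theta$ for all but $o(n)$ samples.

## 4 Implications for Memorization Detection and Data Extraction

### 4.1 When Representation-Based Detection Works

Flag a point $x$ when $\theta_f(x)>\theta_*$. By Corollary 3.2, this test misses only $O(n^{1-\kappa/2})$ memorized samples. A fresh sample satisfies
$$\mathbb P\big(\theta_f(x)>n^{-\kappa}\big)\le2n^Ae^{-n^\kappa/2},\tag{2}$$
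by a union bound over the neurons, so it is almost never flagged. The test uses only the first layer and the mode mean.

If the encoder is independent of the data, then (2) also applies to the training samples. Hence random-feature models of polynomial size memorize only a vanishing fraction of the data when $\sigma=n^{-o(1)}$. At smaller noise the situation changes.

**Proposition 4.1 (Balanced overfitting at low noise).** Suppose Assumption 2.1 holds with $K=1$, $\mu_1=0$ and $d\le n^A$. Let $\sigma=n^{-\gamma}$ for a fixed $\gamma\in(0,\kappa]$. There is a constant $A'$ such that, with high probability, some ReLU network $f\in\mathcal F_{A'}$ has
$$\max_i\ell_\sigma(f;x_i)=o(1)\qquad\text{and}\qquad\max_i\theta_f(x_i)\le n^{-\kappa}.$$

The proof is in Appendix A.7. So, among $\sigma\le1$, spikes are necessary at every polynomial size when $\sigma=n^{-o(1)}$, and this range cannot be extended to any fixed power of $n$.

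### 4.2 Reading the Training Set from the Weights

A diffusion model is a family of denoisers $(f_\sigma)_{\sigma>0}$. Its likelihood-weighted excess training loss is
$$\mathcal D=\int_0^\infty\big(\mathcal L_\sigma(f_\sigma)-\mathcal L_\sigma(f_{\rm emp})\big)\,\sigma^{-3}\,d\sigma .$$
Under the usual regularity conditions, $\mathcal D$ is the KL divergence between the path laws of the empirical and learned reverse processes [SDME21]. We use this only as an interpretation.

**Corollary 4.2 (Extraction).** Suppose the mixture satisfies Assumption 2.1 and is separated. Fix $\theta<1$. With high probability, every family in $\mathcal F_A$ with $\mathcal D=o(\log n)$ has a level $\sigma$ at which $\theta_{f_\sigma}(x_i)>\theta$ for all but $o(n)$ samples.

The proof is in Appendix A.6. A model that follows the memorizing sampler to within $o(\log n)$ nats therefore exposes almost all of its training set in the list $\{\mu_k\pm w_j\}$.

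## 5 Related Works

### 5.1 Representations of Memorizing Denoisers

The spiky/balanced picture and the three regimes are due to [ZLL+25]. Zeno et al. [ZOB+23] describe minimum-norm shallow denoisers under geometric assumptions on the data. Wu and Cao [WC26] prove that gradient descent on a very wide softmax network first learns the mean and later moves individual features onto individual samples. These works identify structure in particular solutions. Theorem 3.3 derives it from the denoising loss alone.

### 5.2 Noise Levels and Fixed Features

The collapse level was identified by Biroli et al. [BBBM24]. Dodson et al. [DGW+26] attribute copying to the band where noisy training samples both cover the data and identify their source. Step 1 in the proof of Theorem 3.3 uses a quantitative form of such coverage.

Random-feature denoisers are analyzed in [GVM25, BUBM25]. Latourelle-Vigeant et al. [LCP+26] show that kernel denoisers overfit at polynomial training times but memorize only at superpolynomial times. Proposition 4.1 is an elementary finite-width version of that overfitting phenomenon, included to mark the limit of our theorems.

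### 5.3 Capacity, Reconstruction and Techniques

The role of model size is studied in [BPMB25, YZTC25]. Pai et al. [PSMA26] ask how the critical dataset size arises from the architecture. Corollary 3.6 answers a version of this question for two-layer denoisers. Laws of robustness [BLN21, BS21, Shm26] give related bounds for fitting scalar labels, up to constant or logarithmic factors. The reconstruction attack of [HVY+22] relies on optimality conditions, which we do not assume.

Truncating Hermite expansions is standard in the low-degree method [KWB19], and lower bounds for random features [YS19] have a similar flavor. Our union bound over discretized coefficients is in the spirit of [BS21]. Lemma A.3 uses classical harmonic-measure estimates [Ran95].

## 6 Discussion

For two-layer denoisers near the collapse level, the picture proposed in [ZLL+25] is necessary. Memorization requires spikes, the spiking neurons hold the samples, and balance certifies generalization.

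The results have definite limits. They concern one hidden layer and modes of high effective dimension, and they say nothing about training dynamics. The test-loss bound is for $f_\eta$, and we do not claim it for $f$. Memorization is defined through the denoising loss, so we do not exclude a sampler engineered to output training points without denoising them well. The main open problem is whether some layer of a trained deep network must behave in the same way.

## A Deferred Proofs

### A.1 Preliminaries

Throughout, $n$ is sufficiently large and $\alpha=\kappa/40$. We write
$$u_i=\xi_i/\|\xi_i\|,\qquad \ell_i=\ell_\sigma(f;x_i),\qquad \bar f(x)=\mathbb Ef(x+\sigma\epsilon)=\mathbb Ef_\eta(x+\sigma_\eta\epsilon).$$
Every $f\in\mathcal F_A$ is $n^A$-Lipschitz, and $\|\bar f(x_i)-x_i\|^2\le\ell_i$.

We use three standard Gaussian facts; see [Ver18] for the last two.

- *Poincaré inequality:* $\operatorname{Var}g(\epsilon)\le\mathbb E\|\nabla g(\epsilon)\|^2$.
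- *Concentration:* an $L$-Lipschitz function of $\epsilon$ deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2L^2}$.
- *Slepian's inequality:* for centered Gaussian vectors with unit variances, $\mathbb P(\max_iX_i\le t)$ is nondecreasing in the correlations.

**The data event.** Let $\mathcal E$ be the event that, for all $i,l,k$,
$$|\langle\xi_i,\xi_l\rangle-\mathbf 1_{i=l}|\le n^{-\kappa},\qquad|n_k/(n\rho_k)-1|\le n^{-\kappa/4}.$$
Since $\operatorname{Tr}\Sigma_k^2\le\|\Sigma_k\|\le n^{-3\kappa}$, Bernstein's inequality bounds each failure probability of the first kind by $e^{-\Omega(n^\kappa)}$. Chernoff's bound gives $e^{-\Omega(n^{\kappa/2})}$ for the second kind. So $\mathcal E$ has high probability, and we work on it. Then $n_k\ge n^\kappa$. Gershgorin's theorem gives, for every index set $T$ and vector $v$,
$$\sum_{i\in T}\langle v,\xi_i\rangle^2\le(1+|T|n^{-\kappa})\|v\|^2.\tag{3}$$
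Applying this to each row of a matrix $J$ gives
$$\sum_{i\in I_k}\|J\xi_i\|^2\le2n_kn^{-\kappa}\|J\|_F^2 .\tag{4}$$
If $\theta_*\ge n^{-\alpha}$, then $n^{-\kappa}\le\theta_*^2/2$, and (3) gives, for every unit vector $w$,
$$\#\{i:|\langle w,\xi_i\rangle|>\theta_*\}\le2/\theta_*^2.\tag{5}$$

**Hermite polynomials.** Let $h_r$ be the orthonormal Hermite polynomials, so that $e^{\zeta t-t^2/2}=\sum_rh_r(\zeta)t^r/\sqrt{r!}$. The generating function gives
$$h_r(t+s)=\sum_{l\le r}\sqrt{\tbinom rl/l!}\;s^l\,h_{r-l}(t).$$
Since $s^{2l}/l!\le R^{2l}e^{s^2/R^2}$ for every $R>0$, it follows that
$$\|h_r(Z+s)-h_r(Z)\|_{L^2}^2\le(1+R^2)^re^{s^2/R^2}.\tag{6}$$
Cauchy's estimate on the circle $|t|=\sqrt r$ gives
$$|h_r(\zeta)|\le2r^{1/4}e^{|\zeta|\sqrt r}\qquad(\zeta\in\mathbb C,\ r\ge1).\tag{7}$$

### A.2 Proof of Theorem 3.1

The first lemma splits the effect of a shift into two parts. The low-degree part is controlled by the variance of the whole function. The high-degree part is controlled one neuron at a time.

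**Lemma A.1 (Splitting).** There are $c,C>0$ such that, for $\sigma\in[n^{-c},1]$, we have $\theta_*\ge n^{-\alpha}$ and the following holds. Let $x\in\mathbb R^d$, $\frac12\le\|\xi\|\le2$ and $u=\xi/\|\xi\|$. For smooth Lipschitz $g$, scalar or vector valued,
$$g(x+\xi+\sigma_\eta\epsilon)-g(x+\sigma_\eta\epsilon)=\operatorname{Lo}g+\operatorname{Hi}g,$$
where $\operatorname{Lo}$ and $\operatorname{Hi}$ are linear, act coordinatewise, and have these properties.

(a) For every constant $z$,
$$\|\operatorname{Lo}g\|_{L^2}\le n^{2\alpha}\min\big\{\|g(x+\sigma_\eta\epsilon)-z\|_{L^2},\ \sigma\|\partial_ug(x+\sigma_\eta\epsilon)\|_{L^2}\big\}.$$

(b) $\operatorname{Hi}g=0$ if $g$ is affine.

(c) Let $g(y)=\mathbb E\phi(\langle w,y\rangle+\eta\sigma Z)$, with $\phi$ 1-Lipschitz and $\|w\|=1$. Then $\|\operatorname{Hi}g\|_{L^2}\le n$. If $|\langle w,\xi\rangle|\le\theta_*$, then $\|\operatorname{Hi}g\|_{L^2}\le n^{-A-1}$.

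*Proof.* Write $\epsilon=Zu+\epsilon_\perp$ and $s=\|\xi\|/\sigma_\eta$. Expand
$$g\big(x+\sigma_\eta(tu+\epsilon_\perp)\big)=\sum_ra_r(\epsilon_\perp)h_r(t).$$
Set
$$\Lambda=2+\frac2{\sigma_\eta\sqrt{\alpha\log n}},\qquad m=\Big\lfloor\frac{\alpha\log n}{\log\Lambda}\Big\rfloor,\qquad\operatorname{Lo}g=\sum_{r=1}^ma_r\big(h_r(Z+s)-h_r(Z)\big),$$
and let $\operatorname{Hi}g$ be the remainder. For $c\le\alpha/2$ we have $\Lambda\le n^\alpha$. So $m\ge1$, which proves (b).

By (6) with $R^2=s^2/(\alpha\log n)$,
$$\|h_r(Z+s)-h_r(Z)\|_{L^2}\le n^{\alpha/2}\Lambda^r.$$
The $a_r$ are independent of $Z$, and $\sum_{r\le m}\Lambda^r\le2n^\alpha$. Hence $\|\operatorname{Lo}g\|_{L^2}\le n^{2\alpha}\max_{r\ge1}\|a_r\|_{L^2}$. The sum $\sum_{r\ge1}\|a_r\|^2_{L^2}$ is the expected variance of $g(x+\sigma_\eta\epsilon)$ given $\epsilon_\perp$. This gives the first bound in (a), and Poincaré's inequality in $Z$ gives the second.

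For (c), the increment is at most $2$ and $\|\operatorname{Lo}g\|_{L^2}\le n^{2\alpha}$. This proves the first claim.

Now suppose $|\langle w,\xi\rangle|\le\theta_*$. By Gaussian integration by parts, the $r$th derivative of $t\mapsto\mathbb E\phi(t+\eta\sigma Z)$ is bounded by $(\eta\sigma)^{1-r}\sqrt{(r-1)!}$. Also $a_r=\sigma_\eta^r\,\mathbb E_Z[\partial_u^rg]/\sqrt{r!}$. Therefore $|a_r|\le(2\theta_*/\eta)^r$ for $r\ge1$.

Put $\Gamma=(A+2)/\alpha$. Since $\Lambda=O(2+\sigma_c/\sigma)$, a large constant $C$ ensures $2\theta_*/\eta\le\Lambda^{-1-\Gamma}$. The shifted Hermite series then converges absolutely in $L^2$. Its sum is the shifted function, because the laws of $Z$ and $Z+s$ are equivalent. Using $\Lambda^{m+1}\ge n^\alpha$,
$$\|\operatorname{Hi}g\|_{L^2}\le n^{\alpha/2}\sum_{r>m}\Lambda^{-\Gamma r}\le2n^{\alpha/2-A-2}\le n^{-A-1}.$$
Finally, decrease $c$ so that $cC\le\alpha$. Then $\theta_*\ge n^{-\alpha}$. ∎

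We fix $c$ and $C$ that work for both $\eta$ and $\eta/2$. Summing (c) over the neurons gives
$$\|\operatorname{Hi}f_\eta\|_{L^2}\le1/n\qquad\text{if }f\in\mathcal F_A\text{ and }\max_j|\langle w_j,\xi\rangle|\le\theta_*.\tag{8}$$
The next lemma shows that one balanced point with small loss controls the network around the mode mean.

**Lemma A.2 (One balanced point bounds the Jacobian).** Let $f\in\mathcal F_A$, $\frac12\le\|\xi\|\le2$ and $\max_j|\langle w_j,\xi\rangle|\le\theta_*$. If $\mathbb E\|f(\mu+\xi+\sigma\epsilon)-z\|^2\le\ell$ for some vector $z$, then
$$\sigma^2\,\mathbb E\|\nabla f_\eta(\mu+\sigma_\eta\epsilon)\|_F^2\le n^{5\alpha}(1+\ell).$$

*Proof.* Let $g=f_{\eta/2}$. By Jensen's inequality, $\|g(\mu+\xi+\sigma_{\eta/2}\epsilon)-z\|_{L^2}\le\sqrt\ell$. Apply Lemma A.1(a) and (8) with parameter $\eta/2$, base point $\mu+\xi$ and shift $-\xi$. This gives
$$\|g(\mu+\sigma_{\eta/2}\epsilon)-z\|_{L^2}\le(1+n^{2\alpha})\sqrt\ell+1/n.$$
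Let $\nu^2=3\eta^2\sigma^2/4$, so that $f_\eta(y)=\mathbb Eg(y+\nu\epsilon)$. Then $\nu\nabla f_\eta(y)=\mathbb E[(g(y+\nu\epsilon)-z)\epsilon^\top]$, and Bessel's inequality gives
$$\nu^2\|\nabla f_\eta(y)\|_F^2\le\mathbb E\|g(y+\nu\epsilon)-z\|^2.$$
Average over $y\sim\mathcal N(\mu,\sigma_\eta^2I)$ and use $\sigma_\eta^2+\nu^2=\sigma_{\eta/2}^2$. ∎

*Proof of Theorem 3.1.* Let $\ell=\min_{i\in\mathcal B_k}\ell_i$ and $J=\nabla f_\eta(\mu_k+\sigma_\eta\epsilon)$. Lemma A.2 gives $\sigma^2\mathbb E\|J\|_F^2\le n^{5\alpha}(1+\ell)$. If $\frac12\le\|\xi\|\le2$ and $\max_j|\langle w_j,\xi\rangle|\le\theta_*$, then Lemma A.1(a) and (8) give
$$\Delta_k(\xi)\le8n^{4\alpha}\sigma^2\,\mathbb E_\epsilon\|J\xi\|^2+2n^{-2}.$$
By (4), the training term in the theorem is $O(n^{9\alpha-\kappa})(1+\ell)$.

For fresh $\xi$ we have $\mathbb E_\xi\|J\xi\|^2\le n^{-3\kappa}\|J\|_F^2$, so the $\xi$ satisfying both conditions obey the same bound. By (2) and Bernstein's inequality, the remaining $\xi$ have probability $e^{-\Omega(n^\kappa)}$. They contribute $o(n^{-2})$, since $\Delta_k(\xi)\le n^{2A}\|\xi\|^2$ always. The theorem follows because $9\alpha<\kappa/2$. ∎

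### A.3 Proofs of Corollaries 3.2 and 3.4

*Proof of Corollary 3.2.* Suppose mode $k$ has a balanced memorized sample. Then the minimum in Theorem 3.1 is at most one. By Markov's inequality, only $O(n_kn^{-\kappa/2})$ balanced samples have $\Delta_k(\xi_i)>(\delta/4)^2$.

Put $v=\bar f(\mu_k)-\mu_k$. Every other balanced memorized sample satisfies
$$\|v-\xi_i\|\le\|\bar f(\mu_k)-\bar f(x_i)\|+\|\bar f(x_i)-x_i\|\le\delta/4+\sqrt{1-\delta}\le1-\delta/4.$$
This implies $\|v\|\le3$ and $\langle v,\xi_i\rangle\ge\delta/8$. By (4), only $O(n_kn^{-\kappa})$ samples have this property. ∎

*Proof of Corollary 3.4.* Let $Y=f_\eta(\mu_k+\sigma_\eta\epsilon)-\mu_k$ and $q=1+\mathbb E\|Y\|^2$. For fresh $\xi$ we have $\mathbb E\|Y-\xi\|^2=q$.

The mean $\bar\xi$ of the details in $\mathcal B_k$ satisfies $\|\bar\xi\|^2\le|\mathcal B_k|^{-1}+n^{-\kappa}\le3n^{-\kappa}$. Also $2\|\mathbb EY\|\le q$. Hence
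$$\hat q:=\frac1{|\mathcal B_k|}\sum_{i\in\mathcal B_k}\mathbb E\|Y-\xi_i\|^2\ge q-n^{-\kappa}-2\langle\mathbb EY,\bar\xi\rangle\ge(1-3n^{-\kappa/2})q.$$
Let $R_k$ be the test loss on mode $k$, and let $e=n^{-\kappa/4}\sqrt{1+L_k}$. Theorem 3.1, the triangle inequality in $L^2$, and (1) give
$$\sqrt{R_k}\le\sqrt q+e,\qquad\sqrt{\hat q}\le\sqrt{L_k}+\sqrt2\,e.$$
Combining these and squaring proves the first claim. For the second, sum over $k$ and use $\rho_k=(1+O(n^{-\kappa/4}))\,n_k/n$. ∎

### A.4 Proof of Theorem 3.3

Along the direction of a typical memorized sample, the network must be extremely small up to the largest value that noise alone produces among all sample directions. It must be of order one immediately afterwards. The following lemma shows that an entire function of moderate growth cannot turn this sharply.

**Lemma A.3 (No sharp turn).** Let $b\to\infty$ and $s/b\to1$. Let $R=R_b$ be entire and real on $\mathbb R$. Suppose that, for a constant $C_0>0$,
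$$\mathbb ER(Z)^2\le e^{-b^2/2+o(b^2)},\qquad\mathbb ER(s+Z)^2\le C_0,\qquad\sup_{|\zeta|\le2b}|R(\zeta)|\le e^{C_0b^2}.$$
Then $\mathbb ER(s+Z)\to0$.

*Proof.* We may assume $R\not\equiv0$. The function
$$U(\zeta)=b^{-2}\log\big|R(b+b\zeta)^2e^{-b^2\zeta^2/2}\big|$$
is subharmonic, and $U\le C_1:=2C_0+1$ on the closed unit disk. After the substitution $b+bt$, the first two hypotheses give
$$\int_{-1}^0e^{b^2(U(t)+|t|)}dt\le e^{o(b^2)},\qquad\int_0^1e^{b^2U(t)}dt\le e^{o(b^2)}.$$
Let $t_-=\max(-t,0)$ and $V(t)=(U(t)+t_-)_+$. Then $\int_{-1}^1e^{b^2V}\le e^{o(b^2)}$. Jensen's inequality gives $\int_{-1}^1V=o(1)$.

Consider the upper half-disk and a point $\zeta$ in it with imaginary part $y$. Its harmonic measure has density
$$P(\zeta,t)=\frac y\pi\Big(\frac1{|t-\zeta|^2}-\frac1{|1-t\zeta|^2}\Big)\le\frac1{|t-\zeta|}$$
on the diameter $[-1,1]$. Let $0<r\le1/4$ and $|\zeta|\le2r$. The semicircle has harmonic measure
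$$\frac y\pi\Big(\int_{|t|>1}\frac{dt}{|t-\zeta|^2}+\int_{-1}^1\frac{dt}{|1-t\zeta|^2}\Big)\le4y.$$
Since $|t-\zeta|\le2|t|$ for $|t|\ge2r$, and $|1-t\zeta|\ge1/2$ for $|t|\le1$,
$$\int_{-1}^1P(\zeta,t)\,t_-\,dt\ge\frac y\pi\Big(\frac14\log\frac1{2r}-2\Big).$$
Fix $r=r(C_0)$ so small that the right side is at least $(4C_1+1)y$.

A subharmonic function is at most the integral of its boundary values against harmonic measure, and $U\le V-t_-$ on the diameter. Applying this in both half-disks gives
$$U(\zeta)\le-|\operatorname{Im}\zeta|+\int_{-1}^1\frac{V(t)}{|t-\zeta|}\,dt\qquad(|\zeta|\le2r,\ \zeta\notin\mathbb R).$$
Take a real $x$ with $|x|\le r$, and average over the disk of radius $r$ about $x$. The average of $|\operatorname{Im}\zeta|$ is $4r/(3\pi)$. The average of $1/|t-\zeta|$ is at most $2/r$. By the sub-mean-value inequality,
$$U(x)\le-\frac{4r}{3\pi}+o(1)\le-\frac r3 .$$
Therefore $R(t)^2\le e^{-rb^2/6}$ whenever $|t-b|\le rb$. The variable $s+Z$ lies outside this interval with probability $o(1)$. The Cauchy–Schwarz inequality and $\mathbb ER(s+Z)^2\le C_0$ finish the proof. ∎

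*Proof of Theorem 3.3.* We show that the claim holds on $\mathcal E$ for some $c>0$ and all large $n$. If not, there is a sequence of counterexamples with $n\to\infty$ and $c\to0$. Along it we have a mode with mean $\mu$, a network $f\in\mathcal F_A$, and a set $T$ of $N=n_k^{1-o(1)}$ samples of that mode such that
$$\ell_i\le1-\delta,\qquad\max_j|\langle w_j,u_i\rangle|\le\theta':=\frac{1+\theta}2\qquad(i\in T).$$
Put $b=\sqrt{2\log N}$ and $s_i=\|\xi_i\|/\sigma$. Then $s_i=(1+o(1))b$ uniformly, and $n^{\kappa-o(1)}\le N\le n$. Define $F(z)=f(\mu+\sigma z)-\mu$. For $i\in T$,
$$\|F(s_iu_i+\epsilon)\|_{L^2}\le3,\qquad\mathbb E\langle u_i,F(s_iu_i+\epsilon)\rangle\ge\|\xi_i\|-\sqrt{1-\delta}\ge\delta/3.\tag{9}$$

**Step 1: $\mathbb E\|F(\epsilon)\|^2\le N^{o(1)}$.** Let
$$L(z)=\frac1N\sum_{i\in T}e^{s_i\langle u_i,z\rangle-s_i^2/2}.$$
By (9) and a change of measure, $\mathbb E[L(\epsilon)\|F(\epsilon)\|^2]\le9$. Fix $\beta\in(0,1/2)$, and let $\mathcal G$ be the event $\max_{i\in T}\langle u_i,\epsilon\rangle>(1-\beta)b$. On $\mathcal G$ we have $L(\epsilon)\ge N^{-2\beta-o(1)}$. Thus $\mathbb E[\|F(\epsilon)\|^2\mathbf 1_{\mathcal G}]\le N^{2\beta+o(1)}$.

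For $i\ne l$ we have $|\langle u_i,u_l\rangle|\le\omega:=2n^{-\kappa}$. Compare with $\sqrt\omega Z_0+\sqrt{1-\omega}\,Z_i$, where the $Z_i$ are independent standard normals. Slepian's inequality gives
$$\mathbb P(\mathcal G^c)\le\mathbb P(\sqrt\omega Z_0\le-1)+\mathbb P\big(\max_{i\le N}Z_i\le(1-\beta/2)b\big)\le e^{-n^\kappa/4}+e^{-N^{\beta/2}}.$$
The function $\|F\|$ is $n^A$-Lipschitz, and its mean is at most $3+2n^A$ by (9). So $\mathbb E\|F(\epsilon)\|^4=O(n^{4A})$, and $\mathcal G^c$ contributes $o(1)$ by the Cauchy–Schwarz inequality. Since $\beta$ is arbitrary, Step 1 follows.

**Step 2: some sample receives only its share of this energy.** Define
$$c_{ir}=\mathbb E\big[\langle u_i,F(\epsilon)\rangle\,h_r(\langle u_i,\epsilon\rangle)\big].$$
For fixed $r$, the functions $z\mapsto u_ih_r(\langle u_i,z\rangle)$ have Gram matrix $(\langle u_i,u_l\rangle^{r+1})_{i,l}$. Its norm is at most $1+N\omega^{r+1}$. If $F_r$ denotes the degree-$r$ Hermite component of $F$, then
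$$\sum_{i\in T}c_{ir}^2\le(1+N\omega^{r+1})\|F_r(\epsilon)\|_{L^2}^2.$$
The prefactor is at most $2$ when $r>r_0:=\lceil2/\kappa\rceil$. By Step 1 and Markov's inequality, some $i\in T$ satisfies both
$$\sum_{r>r_0}c_{ir}^2\le N^{-1+o(1)},\qquad\sum_{r\le r_0}c_{ir}^2\le n^{-\kappa+o(1)}.\tag{10}$$

**Step 3: the profile of this sample contradicts Lemma A.3.** Let $\epsilon_\perp$ be the component of $\epsilon$ orthogonal to $u_i$. Set
$$G(t)=\mathbb E\langle u_i,F(tu_i+\epsilon_\perp)\rangle=\sum_rc_{ir}h_r(t),\qquad R=\sum_{r>r_0}c_{ir}h_r .$$
For $r\ge2$ the affine part of $f$ does not contribute, so
$$c_{ir}=\sum_j\langle u_i,v_j\rangle\,\langle w_j,u_i\rangle^r\;\mathbb E\big[\phi_j(\langle w_j,\mu\rangle+\sigma Z)h_r(Z)\big].$$
By Poincaré's inequality, each expectation is at most $\sigma\le1$ in absolute value. Hence $|c_{ir}|\le n^A(\theta')^r$.

Since $\theta'<1$, the bound (7) shows that $R$ is entire, with $|R(\zeta)|\le C_\theta n^Ae^{C_\theta|\zeta|^2}$. As $\log n=O(b^2)$, the third hypothesis of Lemma A.3 holds. The first hypothesis is the first bound in (10).

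The polynomial $G-R$ has bounded degree and coefficients at most $n^{-\kappa/2+o(1)}$. Hence $\|(G-R)(s_i+Z)\|_{L^2}=o(1)$. By (9) and Jensen's inequality,
$$\|R(s_i+Z)\|_{L^2}\le3+o(1),\qquad\mathbb ER(s_i+Z)\ge\delta/3-o(1).$$
The first inequality is the remaining hypothesis of Lemma A.3. The second contradicts its conclusion. ∎

### A.5 Proof of Theorem 3.5

We may assume $p\le n$. The proof shows that the mean outputs on memorized samples are sparse combinations of $p+o(n)$ vectors. It then shows that random details cannot be compressed in this way.

**Step 1: choose an anchor in each mode.** Let $M_k=\{i\in I_k:\ell_i<1\}$. Discard the modes with $|M_k|<n^{-\alpha}n_k$. This changes the sum in the theorem by at most $n^{1-\alpha}$. Let $M$ be the union of the remaining sets $M_k$.

Say that neuron $j$ *spikes on* $i$ if $|\langle w_j,\xi_i\rangle|>\theta_*$. By (5), there are at most $2n^{1+2\alpha}$ such pairs. In each remaining $M_k$, choose as anchor a sample with the fewest spiking neurons, and let $r_k$ be their number. Since $|M_k|\ge n^{\kappa-\alpha}$,
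$$\sum_kr_k|M_k|\le2n^{1+2\alpha},\qquad\sum_kr_k\le2n^{1+3\alpha-\kappa}.\tag{11}$$

Let $Q_k$ project onto the orthogonal complement of the output vectors $v_j$ of these $r_k$ neurons. Those neurons vanish from $Q_kf$. So $Q_kf$ is a network in $\mathcal F_A$ for which the anchor is balanced. Apply Lemma A.2 with $z$ equal to the projected anchor:
$$\sigma^2\,\mathbb E\|Q_k\nabla f_\eta(\mu_k+\sigma_\eta\epsilon)\|_F^2\le2n^{5\alpha}.\tag{12}$$

**Step 2: a sparse factorization.** For $i\in M_k$, apply Lemma A.1 to $Q_kf_\eta$ with base point $\mu_k$ and shift $\xi_i$. Let $t_{ji}$ be the expectation of $\operatorname{Hi}$ applied to the $j$th smoothed neuron, so that $|t_{ji}|\le n$. Taking expectations gives
$$Q_k\big(\bar f(x_i)-\bar f(\mu_k)\big)=\sum_{j\text{ spikes on }i}t_{ji}Q_kv_j+e_i,$$
where
$$\|e_i\|\le n^{2\alpha}\sigma\|Q_k\partial_{u_i}f_\eta(\mu_k+\sigma_\eta\epsilon)\|_{L^2}+1/n.$$
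By (4) and (12), $\sum_{i\in M}\|e_i\|^2\le n^{1-\kappa/2}$. Define
$$z_i=\big(\bar f(\mu_k)-\mu_k\big)+\sum_{j\text{ spikes on }i}t_{ji}v_j-\xi_i .$$
Then $Q_kz_i=Q_k(\bar f(x_i)-x_i)-e_i$, so $\|Q_kz_i\|\le\sqrt{\ell_i}+\|e_i\|$. The Lipschitz bound and $\ell_i<1$ give $\|\bar f(\mu_k)-\mu_k\|\le2n^A+3$. Hence $\|z_i\|\le n^{A+2}$.

Write $Q_kz_i=z_i-\sum_l\langle o_{kl},z_i\rangle o_{kl}$, where $(o_{kl})_l$ is an orthonormal basis of $\ker Q_k$. The matrix with columns $Q_kz_i+\xi_i$, for $i\in M$, then factors as $DH$. The columns of $D$ are the unit vectors along the $v_j$, the offsets $\bar f(\mu_k)-\mu_k$, and the $o_{kl}$. By (11) and $K\le n^{1-\kappa}$, their number $p'$ satisfies
$$p'\le p+3n^{1+3\alpha-\kappa}\le2n.$$
Again by (11), $H$ has at most $5n^{1+2\alpha}$ nonzero entries, each at most $n^{A+2}$ in absolute value.

Round the entries of $H$ toward zero to multiples of $n^{-2}$. This changes $DH$ by at most $1$ in Frobenius norm. Let $\Pi$ project onto the row space of the rounded $H$, and let $\Xi_M$ have columns $\xi_i$, $i\in M$. Then
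$$\|\Xi_M(I-\Pi)\|_F\le\|\Xi_M-DH\|_F\le\Big(\sum_{i\in M}\ell_i\Big)^{1/2}+n^{1/2-\kappa/4}+1.\tag{13}$$

**Step 3: a union bound.** Whatever $f$ and $\sigma$ are, the pair $(M,\Pi)$ lies in a deterministic family of size $\exp(O(n^{1+2\alpha}\log n))$. The matrix $D$ does not need to be counted.

Fix a member of this family, and condition only on the mode labels. Then $\|\Xi_M(I-\Pi)\|_F$ is an $n^{-3\kappa/2}$-Lipschitz function of standard Gaussians. Its second moment is $|M|-\operatorname{rank}\Pi$, because $\mathbb E\,\Xi_M^\top\Xi_M=I$. Its variance is at most one. By concentration,
$$\|\Xi_M(I-\Pi)\|_F\ge\sqrt{|M|-\operatorname{rank}\Pi}-1-n^{1/2-\kappa}$$
except with probability $e^{-n^{1+\kappa}/2}$. Since $2\alpha<\kappa$, this holds for the whole family with high probability.

Combine this with (13) and square, using $\operatorname{rank}\Pi\le p'$ and $\sum_{i\in M}\ell_i\le n$. We obtain
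$$\sum_{i\in M}(1-\ell_i)\le p+O(n^{1-\kappa/4}).$$
Restoring the discarded modes proves the theorem, since $c<\alpha$. ∎

### A.6 Proofs of Corollaries 3.6 and 4.2

*Proof of Corollary 3.6.*

**Upper bound.** We have $K\le A$. A random unit vector in the span of the means shows that there is a deterministic unit vector $a$ for which the numbers $\langle a,\mu_k\rangle$ are separated by a positive constant. With at most $2K$ ReLU neurons of bounded weight, build a bounded piecewise linear function $f_0$ of $\langle a,y\rangle$ that equals $\mu_k$ on a fixed neighborhood of $\langle a,\mu_k\rangle$. If $K=1$, take $f_0=\mu_1$.

With high probability, all $\langle a,\xi_i\rangle$ and all $\langle\mu_k,\xi_i\rangle$ are uniformly $o(1)$. Since $\sigma\to0$, we get $\|f_0(x_l+\sigma\epsilon)-\mu_k\|_{L^2}=o(1)$ for $l\in I_k$. Writing $k(i)$ for the mode of sample $i$, set
$$f(y)=f_0(y)+\frac2\delta\sum_{i\le\min(n,\,p-2K)}\xi_i\,g_i(y),\qquad g_i(y)=\big[\langle u_i,y-\mu_{k(i)}\rangle-1+\delta/2\big]_+.$$

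Evaluate at $y=x_l+\sigma\epsilon$. If neuron $l$ is present, then $g_l=\delta/2+o(1)$ in $L^2$. For $i\ne l$, the condition $\sigma\le(1-\delta)\sigma_c$ gives
$$g_i\le[Z_i-b']_+,\qquad Z_i=\langle u_i,\epsilon\rangle,\qquad b'=(1+\delta/3)\sqrt{2\log n}.$$
Thus $g_ig_{i'}\le[Z_i+Z_{i'}-2b']_+^2$ for $i,i'\ne l$. The variance of $Z_i+Z_{i'}$ is $4$ if $i=i'$ and $2+o(1)$ otherwise. Gaussian tail bounds give $\mathbb Eg_i^2=o(1/n)$, and $\mathbb Eg_ig_{i'}=o(1/n^2)$ for $i\ne i'$. Hence $\|\sum_{i\ne l}g_i\|_{L^2}=o(1)$.

So, uniformly in $l$, the loss $\ell_l$ is $o(1)$ if neuron $l$ is present and $1+o(1)$ otherwise. The penalty is $O(\lambda n)=o(1)$. This proves the upper bound on $\inf\mathcal J$.

**Lower bound and structure.** If $\mathcal J\le2$, then
$$\sum_j\|v_j\|\le\tfrac12\big(\|W_1\|_F^2+\|W_2\|_F^2\big)\le1/\lambda\le n^A.$$
So $f\in\mathcal F_A$ and Theorem 3.5 applies. Take any $t\in[m_{p+1},m_p]$. For each $i\le n$,
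$$m_i(1-\ell_i)\le t(1-\ell_i)_++(m_i-t)_+(1-\ell_i)-(t-m_i)_+(1-\ell_i)_+.$$
Sum over $i$, and use Theorem 3.5 together with $tp+\sum_i(m_i-t)_+=\sum_{i\le p}m_i$. This gives
$$\sum_{i\le n}(m_i-t)_+\,\ell_i+\sum_{i\le n}(t-m_i)_+(1-\ell_i)_+\le\sum_{i\le n}m_i\ell_i-\sum_{i>p}m_i+o(n).$$
The left side is nonnegative, which proves the lower bound on $\inf\mathcal J$. For a near-minimizer, the right side is $o(n)$. Since the multiplicities are integers, the choices $t=m_{p+1}$ and $t=m_p$ give the two remaining claims. ∎

*Proof of Corollary 4.2.* Take $c<1$ from Theorem 3.3 with $\delta=1/2$. The interval $[(1-c/2)\sigma_c,(1-c/4)\sigma_c]$ has mass at least $(c/2)\log n$ under $\sigma^{-3}d\sigma$. The integrand of $\mathcal D$ is nonnegative. So some $\sigma$ in this interval has $\mathcal L_\sigma(f_\sigma)\le\mathcal L_\sigma(f_{\rm emp})+o(1)$.

The construction above, with $p=n+2K$, shows that $\mathcal L_\sigma(f_{\rm emp})=o(1)$ uniformly on the interval. Hence $f_\sigma$ $\frac12$-memorizes all but $o(n)$ samples. Since $\sigma_{c,k}/\sigma_c\to1$ for every mode, Theorem 3.3 applies. ∎

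### A.7 Proof of Proposition 4.1

Let $q=\lceil2/\gamma\rceil$ and $F(y)=\sum_i\xi_i\langle\xi_i,y\rangle^q$. At $y=\xi_l+\sigma\epsilon$, the $l$th term is $\xi_l+o(1)$ in $L^2$. Each other term has $L^2$ norm $O((n^{-\kappa}+\sigma)^q)=O(n^{-2})$. So $\max_l\ell_\sigma(F;x_l)=o(1)$.

Expand $F$ in monomials and use the polarization identity
$$y_{l_1}\cdots y_{l_q}=\frac1{2^qq!}\sum_{e\in\{\pm1\}^q}e_1\cdots e_q\,(e_1y_{l_1}+\dots+e_qy_{l_q})^q.$$
This writes $F(y)=\sum_jv_j\langle w_j,y\rangle^q$ with at most $(2d)^q$ *deterministic* unit vectors $w_j$. The output vectors satisfy $\sum_j\|v_j\|\le n^{A_1}$ for a constant $A_1$. A union bound as in (2) gives $\max_{i,j}|\langle w_j,\xi_i\rangle|\le n^{-\kappa}$ with high probability.

Replace $t^q$ by its piecewise linear interpolant on $[-1,1]$, with mesh of order $n^{-A_1-1}$, extended by constants. The interpolant is a constant plus polynomially many ReLUs, whose coefficients have bounded absolute sum. Each $\langle w_j,\xi_l+\sigma\epsilon\rangle$ leaves $[-1,1]$ with probability $e^{-\Omega(n^{2\gamma})}$. So the replacement changes $F(\xi_l+\sigma\epsilon)$ by $O(1/n)$ in $L^2$. The resulting ReLU network has polynomial size and the same encoder directions $w_j$. ∎
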